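# Beyond the Weight Bound: Pattern-Aware Encodings for Straggler-Resilient Computations on Large Sparse Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded schemes for computing $A^Tx$ or $A^TB$ on $n$ devices usually assign fixed linear combinations of block-columns. On very sparse inputs, such a scheme needs $s+1$ times the uncoded work to tolerate $s$ stragglers, as much as replication. We show that for large matrices this factor can be removed by an encoder that sees the sparsity pattern.

Fix $n$, $s$ and $1\le a\le n-s$, and let $A$ be any $t\times r$ matrix of density $\mu$ with $\mu r\to\infty$. We compute $A^Tx$ despite any $s$ stragglers with $\lambda=1+s/a+o(1)$ times the uncoded number of stored values and multiplications, and $\delta=n/(n-s-a+1)+o(1)$ times the uncoded download. The additions obey the same bound as the multiplications if $\mu^at\to\infty$. Conversely, on random patterns of density $\mu$, every linear scheme with input-independent decoders satisfies
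$$(\lambda-1)\Big(1-\frac{1-\mu}{\delta}\Big)\ge\frac1{\lceil n/s\rceil}.$$
In this model, as $\mu\to0$, we determine the whole tradeoff for $s=1$. For $s\le n/4$, the least overhead attainable in both costs at once is $\sqrt{s/n}+O(s/n)$. For two sparse matrices on a square grid of devices with $s\le n/16$, under analogous size conditions and a mild condition on row weights, we obtain overhead $O((s/n)^{1/4})$ in upload, arithmetic and download.

## I. Introduction

An edge server can speed up a large matrix product by dividing it among $n$ devices, but it must then wait for the slowest one. Coded computation avoids the wait. If $A=[A_1\,|\,A_2]$ and three devices compute $A_1^Tx$, $A_2^Tx$ and $(A_1+A_2)^Tx$, any two answers suffice [2]. MDS codes and polynomial codes [3] extend this idea. For dense matrices they tolerate $s$ stragglers with only $n/(n-s)$ times the uncoded work.

For sparse matrices the situation is worse, because $A_1+A_2$ has about twice as many nonzero entries as either block. Das, Ramamoorthy, Love and Brinton [1] measure this fill-in by the *weight* $\omega$, the number of uncoded block products that enter one device's task. With $k=n-s$ block products in all, they prove $\omega\ge\lceil k(s+1)/n\rceil$. For $s\le k$ they attain the bound in the matrix-vector case and, under divisibility conditions, in the matrix-matrix case. Summed over the devices, the bound says that the total work is at least $s+1$ times the uncoded work. On very sparse inputs, even the best such codes do as much arithmetic as replication.

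This paper asks whether that cost is inherent, and shows that for large matrices it is not. The weight bound assumes that the entries to be combined are chosen before the matrix is seen, so that most nonzero entries are combined with zeros. We instead collect $a$ nonzero entries and protect them jointly with $s$ parities. Each device then computes some unwanted terms. We arrange for all of these to fall in a few coordinates of the responses, which the server discards. When $s\ll a\ll n$, both the work and the download are close to those of a system with no redundancy. We also prove a converse for linear matrix-vector schemes, which matches the construction to first order in this regime as the density tends to zero.

**Organization:** Sec. II gives the model, earlier work and our results. Sec. III proves the lower bound. Secs. IV and V present the matrix-vector and matrix-matrix schemes. Sec. VI evaluates the bounds, and Sec. VII lists open questions.

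## II. Problem Formulation, Background and Summary of Contributions

### A. Problem Formulation

The server holds $A\in\mathbb R^{t\times r}$ and either $x\in\mathbb R^t$ or $B\in\mathbb R^{t\times w}$. It must recover $A^Tx$ or $A^TB$ when any $s$ of the $n$ devices fail to answer, where $1\le s<n$. We write $[n]=\{1,\dots,n\}$, and $\operatorname{nnz}(A)$ for the number of nonzero entries of $A$. For a *pattern* $P\subseteq[t]\times[r]$, the space of matrices supported in $P$ is $\mathbb R^P$. Similarly, $\mathbb R^S$ is the space of vectors supported in $S\subseteq[r]$. All limits keep $n$ and $s$ fixed.

Our lower bound applies to the following class of matrix-vector schemes.

**Definition 1.** A *linear scheme* with response lengths $m_1,\dots,m_n$ consists of the following.

1. For each pattern $P$ and device $i$, there is a linear map $A\mapsto\tilde A_i\in\mathbb R^{t\times m_i}$ on $\mathbb R^P$. Device $i$ returns $\tilde A_i^Tx$, computed in any manner.
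2. For each $E\subseteq[n]$ with $|E|\le s$, there is a linear decoder $D_E$ which ignores the responses from $E$ and satisfies $D_E(\tilde A_1^Tx,\dots,\tilde A_n^Tx)=A^Tx$. The decoders do not depend on $P$, $A$ or $x$.

Let $\rho_i(P)$ be the rank of the map $A\mapsto\tilde A_i$. Let $P$ contain each position independently with probability $\mu$. The *load factor* and the *download factor* are
$$\lambda=\frac{\mathbb E\sum_i\rho_i(P)}{\mu tr},\qquad \delta=\frac{\sum_i m_i}{r}.$$

The rank $\rho_i(P)$ is a lower bound on the number of linearly encoded values that device $i$ must store. For almost every $A$, it also bounds the number of multiplications in any program that computes $\tilde A_i^Tx$ by additions and multiplications by precomputed constants. This is the classical parameter count [17]: countably many polynomial families, each with fewer than $\rho_i$ parameters, cover only a null set in a space of dimension $\rho_i$.

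Uncoded computation, which tolerates no stragglers, has $\lambda=\delta=1$. A scheme of weight $\omega$ with $k$ blocks has $\delta=n/k$ and
$$\lambda=\frac nk\cdot\frac{1-(1-\mu)^\omega}{\mu}\;\longrightarrow\;\frac{n\omega}{k}\ \ge\ s+1\qquad(\mu\to0).$$

**Definition 2.** A pair $(\lambda,\delta)$ is *achievable in the sparse limit* if there is a sequence of matrix sizes, densities $\mu\to0$ and linear schemes whose load and download factors have upper limits at most $\lambda$ and $\delta$.

### B. Existing Methods and Motivation

Fill-in was identified as an obstacle to coded computation in [4]. Wang, Liu, Shroff and Yang [5] proved the total load bound $s+1$ for block codes and attained it. The schemes of [6], [7] also use the partial work of slow devices, and those of [8], [1] distribute a low weight evenly. In all of these, each block must reach $s+1$ devices, so using fewer blocks and a larger download does not help. Smaller weights are possible when the stragglers are random and decoding may fail [4], [5], [9]. We require exact recovery for every set of $s$ stragglers.

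Several of our ingredients come from other settings. Short-Dot [10] uses spare coordinates of an MDS codeword to restrict its support. Layered regenerating codes [11] place short MDS codewords on many subsets of nodes. Coded caching [12] exploits the incidence between a set $G$ and its subsets $G\setminus\{i\}$, and cross subspace alignment [13] confines unwanted products to a common small space. Adding up terms with a common destination before distributing them is the idea behind the Mailman algorithm [14]. Our converse uses the slope polygon of Harder and Narasimhan [15], which was developed for linear codes in [16]. We prove the facts about it that we need.

### C. Summary of Contributions

- We prove a load-download tradeoff for every linear scheme in the sense of Definition 1, for all matrix sizes and densities (Theorem 1).
- We give a matrix-vector scheme with load $1+s/a+o(1)$ for any matrix whose average row weight tends to infinity (Theorem 2). The bound covers additions as well when $\mu^at\to\infty$, which includes every fixed density as the dimensions grow.
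- In the sparse limit, the two results agree exactly for $s=1$. For $s\le n/4$ they show that the least common overhead in load and download is $\sqrt{s/n}+O(s/n)$ (Corollary 1).
- Under the conditions of Theorem 3, we extend the construction to two sparse matrices. One layout has overhead $O((s/n)^{1/4})$ in all device costs. Another has recovery threshold $k_Ak_B$ and effective weight $1+o(1)$, with a larger download (Corollary 2). We prove no converse for the matrix-matrix case.

These results do not contradict [1], because we leave its model in three ways. The encoder depends on the pattern, storage is measured by nonzero entries and not by columns, and each device follows its sparse product with a fixed set of additions.

## III. Minimum Load of Encoding

For an integer $q\ge2$, let $\Psi_q$ be the piecewise linear function on $[\,q/(q-1),\infty)$ that joins the points
$$\Big(1+\frac1j,\ \frac q{q-j}\Big),\qquad j=1,\dots,q-1,$$
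and is constant on $[2,\infty)$. These points lie on the convex decreasing curve $\psi(\lambda)=1+1/(q(\lambda-1)-1)$. Hence $\Psi_q$ is convex and non-increasing, and $\Psi_q\ge\psi$.

**Theorem 1.** Let $q=\lceil n/s\rceil$. For all $t,r$ and $0<\mu<1$, every linear scheme has $\lambda\ge q/(q-1)$ and
$$\delta\ge(1-\mu)\Psi_q(\lambda).$$
In particular,
$$(\lambda-1)\Big(1-\frac{1-\mu}{\delta}\Big)\ge\frac1q.\tag{1}$$

The idea is that a small load forces most nonzero entries to be protected by long codewords with little redundancy. The responses must still be redundant enough to survive erasures. Long codewords can supply this redundancy only by bringing in many unwanted symbols.

For a subspace $U$ of a direct sum $\bigoplus_iY_i$ with projections $\pi_i$, define its *length* and *redundancy* by
$$\operatorname{len}U=\sum_i\dim\pi_iU,\qquad \operatorname{red}U=\operatorname{len}U-\dim U.$$
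For $U\ne0$, define its *slope* by
$$\operatorname{sl}U=\max_{U'\subsetneq U}\frac{\operatorname{len}U-\operatorname{len}U'}{\dim U-\dim U'}.$$
A linear map $T=\bigoplus_iT_i$ between two such direct sums is called *local*.

**Lemma 1.**

(a) Let $U\neq0$, let $T$ be local, and let $X$ be a subspace of the target of $T$. Then
$$\operatorname{len}(X+TU)-\operatorname{len}X\le\operatorname{sl}U\cdot\big(\dim(X+TU)-\dim X\big).$$
In particular, $\operatorname{sl}(TU)\le\operatorname{sl}U$ if $TU\ne0$.

(b) Let $V$ be a subspace of a direct sum, and let $\xi_1,\dots,\xi_N$ be a basis of its dual space. Let $p_e$ be the least slope of a subspace of $V$ on which $\xi_e$ is not identically zero. Then $\sum_ep_e\le\operatorname{len}V$.

*Proof.* (a) Put $U'=U\cap T^{-1}X$, so that $(X+TU)/X\cong U/U'$. Each $T_i$ induces a surjection from $\pi_iU/\pi_iU'$ onto $\pi_i(X+TU)/\pi_iX$. The left side is therefore at most $\operatorname{len}U-\operatorname{len}U'$, which is at most $\operatorname{sl}U\cdot\dim(U/U')$. Taking $X\subsetneq TU$ gives the last assertion.

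(b) Consider the finite set of points $(\dim U,\operatorname{len}U)$ with $U\subseteq V$. Let the vertices of its lower convex hull be $(d_j,l_j)$, running from $(d_0,l_0)=(0,0)$ to $(N,\operatorname{len}V)$. Let $V_j$ attain the $j$-th vertex, and let $c_j$ be the slope of the edge ending there.

Every point lies on or above the line through this edge, so $\operatorname{sl}V_j\le c_j$. The functionals $\xi_e$ separate the points of $V_j$, so at least $d_j$ of them are nonzero on $V_j$. Thus the $d_j$ smallest numbers $p_e$ are at most $c_j$. It follows that $\sum_ep_e\le\sum_jc_j(d_j-d_{j-1})=\operatorname{len}V$. ∎

*Proof of Theorem 1.* We make two reductions. Neither increases $\lambda$ or $\delta$, which suffices because $\Psi_q$ is non-increasing.

First, partition the devices into $q$ groups of size at most $s$ and regard each group as one device. The rank of a concatenation of maps is at most the sum of their ranks. We may therefore assume $n=q$ and $s=1$.

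Write $D_i$ for $D_{\{i\}}$ and $Y_i=\mathbb R^{m_i}$. Define the *response code*
$$C=\Big\{c\in\bigoplus_iY_i:\ D_1c=\dots=D_qc\Big\},$$
and let $\phi(c)\in\mathbb R^r$ be the common value. Taking $x$ to be the $\ell$-th unit vector shows that the $\ell$-th rows of $\tilde A_1,\dots,\tilde A_q$ form a word of $C$, which $\phi$ maps to the $\ell$-th row of $A$. In particular, $\phi$ is onto.

Second, a word of $C\cap Y_i$ is annihilated by $D_i$, and hence by all of $D_1,\dots,D_q$. We may therefore replace each $Y_i$ by $Y_i/(C\cap Y_i)$. After this, no nonzero word of $C$ is supported on a single device. Deleting one device is then injective on every subspace $X\subseteq C$, so $\dim\pi_iX\le\operatorname{red}X$. Summing over $i$ gives
$$\operatorname{len}X\le q\operatorname{red}X.\tag{2}$$

For $S\subseteq[r]$ and $u\notin S$, call a subspace $I\subseteq C$ *admissible* for $(S,u)$ if $\phi(I)\subseteq\mathbb R^{S\cup\{u\}}$ and $\phi(I)\not\subseteq\mathbb R^S$. Such subspaces exist because $\phi$ is onto. Let $p(S,u)$ be their least slope. By (2), every nonzero $I\subseteq C$ has $\operatorname{sl}I\ge\operatorname{len}I/\dim I\ge q/(q-1)$, so $p(S,u)\ge q/(q-1)$.

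The following claims are proved in Appendices A and B.

**Claim 1.** If the pattern $P$ has row supports $S_1,\dots,S_t$, then
$$\sum_{(\ell,u)\in P}p(S_\ell\setminus\{u\},u)\le\sum_i\rho_i(P).$$

**Claim 2.** For every $S\subseteq[r]$,
$$\sum_{u\notin S}\Psi_q\big(p(S,u)\big)\le\sum_im_i.$$

Let $\mathbf p=p(S,u)$, where $u$ is uniform in $[r]$ and $S$ contains each other index independently with probability $\mu$. The expectation of the left side of Claim 1 is $\mu tr\,\mathbb E\mathbf p$. Hence $\lambda\ge\mathbb E\mathbf p\ge q/(q-1)$.

Now average Claim 2 over a set that contains each index of $[r]$ independently with probability $\mu$. By Jensen's inequality and monotonicity,
$$\delta\ge(1-\mu)\,\mathbb E\Psi_q(\mathbf p)\ge(1-\mu)\Psi_q(\mathbb E\mathbf p)\ge(1-\mu)\Psi_q(\lambda).$$
Inequality (1) follows from $\Psi_q\ge\psi$ and $1/\psi(\lambda)=1-1/(q(\lambda-1))$. ∎

**Remark 1.** For sufficiently tall matrices the decoders may also depend on the pattern. Suppose a scheme is designed for a single pattern $P$ in which each $S\subseteq[r]$ is the support of at least $(1-\varepsilon)t\mu^{|S|}(1-\mu)^{r-|S|}$ rows, where $0<\varepsilon<1$. A random pattern has this property with high probability as $t\to\infty$ with $r,\mu,\varepsilon$ fixed. Both claims apply unchanged, and give $\delta\ge(1-\mu)\Psi_q(\lambda/(1-\varepsilon))$ with $\lambda=\sum_i\rho_i(P)/(\mu tr)$.

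## IV. Proposed Matrix-vector Multiplication Approach

Put $k=n-s$. Fix an $[n,k]$ MDS code $\mathcal C$, an integer $1\le a\le k$ and a *window size* $h$. Let $g=a+s$. Append fewer than $hg\binom ng$ zero columns to $A$, so that the number of columns becomes $r'=\nu hg\binom ng$ for an integer $\nu$. Label the columns, by a uniformly random bijection, with the tuples
$$(G,i,v,y),\qquad G\subseteq[n],\ |G|=g,\quad i\in G,\quad v\in[\nu],\quad y\in[h].$$
The column with this label has *owner* $i$, lies in the *cell* $(G,v)$, and lies in the *stripe* $(G\setminus\{i\},v,y)$.

Cells govern the encoding, and stripes govern the responses. A stripe $(H,v,y)$ contains exactly one column for each owner $i\notin H$, and these columns lie in different cells. Since $|H|=g-1$, the number of stripes is
$$m=\frac{r'}{n-g+1}=\frac{r'}{k-a+1}.\tag{3}$$

A *bundle* is a nonempty set of at most $a$ columns that lie in one cell $(G,v)$ and have distinct owners. The devices in $G$ *serve* this bundle. Let $M_i$ be the $0/1$ matrix whose rows are the bundles served by device $i$ and whose columns are the stripes. It has a $1$ wherever the bundle meets the stripe, so each row has at most $a$ ones.

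**Algorithm 1: Pattern-aware matrix-vector multiplication.**

1. For each row $\ell$ and cell $(G,v)$, let $K$ be the largest number of nonzero entries of that row in the cell that have a common owner. List the nonzero positions owner by owner, and deal them cyclically into $\lceil gK/a\rceil$ bins. The nonempty bins are the bundles *used* in row $\ell$.
2. For each bundle $\tau$ used in row $\ell$, find a codeword $c^{\ell,\tau}\in\mathcal C$ that vanishes outside $G$ and has the value $A_{\ell u}$ at the owner of each $u\in\tau$.
3. Send device $i$ the vector $x$ and a sparse matrix $\hat A_i$ whose columns are the bundles it serves. Its entry $(\ell,\tau)$ is $c^{\ell,\tau}_i$ if $\tau$ is used in row $\ell$, and is zero otherwise.
4. Device $i$ computes $\hat A_i^Tx$ and returns $M_i^T(\hat A_i^Tx)$.
5. For each stripe, the server recovers the missing responses by erasure decoding of $\mathcal C$. It reads $(A^Tx)_u$ from the stripe of $u$, at the owner of $u$.

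In Step 1 there are at least $K$ bins, so positions with a common owner go to different bins. There are at most $gK$ positions, so no bin receives more than $a$. The nonempty bins are therefore bundles.

Step 2 prescribes $n-g+|\tau|\le k$ coordinates, which is possible in an MDS code. Setting $a-|\tau|$ further coordinates to zero makes $c^{\ell,\tau}$ unique, and linear in the entries of $A$ for a fixed pattern.

**Example 1.** Let $n=4$, $s=1$ and $a=2$, and let $\mathcal C$ consist of the words with sum zero. Suppose a row has entries $\alpha,\beta$ in a cell with $G=\{1,2,3\}$, owned by devices $1$ and $2$. The codeword $(\alpha,\beta,-\alpha-\beta,0)$ costs three multiplications, where replication costs four. After multiplication by $x_\ell$, it is added to two stripes. In the stripe with $H=\{2,3\}$ the server reads only coordinates $1$ and $4$, so this word contributes only $\alpha x_\ell$. In the stripe with $H=\{1,3\}$ it contributes only $\beta x_\ell$.

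### A. Straggler Resilience Guarantee

Write $\tilde A_i=\hat A_iM_i$, so that device $i$ returns $\tilde A_i^Tx$.

**Lemma 2.** For every row $\ell$ and stripe $\sigma$, the vector $(\tilde A_i[\ell,\sigma])_{i\in[n]}$ belongs to $\mathcal C$. If a column $u$ in $\sigma$ has owner $i$, then $\tilde A_i[\ell,\sigma]=A_{\ell u}$.

*Proof.* Let $\sigma=(H,v,y)$. Each $u\in\sigma$ with $A_{\ell u}\ne0$ lies in exactly one bundle $\tau(u)$ used in row $\ell$. These bundles are distinct because their cells are distinct. The vector in question is thus $\sum_uc^{\ell,\tau(u)}$, which is a codeword. If $u$ has owner $j$, its term is supported in $H\cup\{j\}$ and equals $A_{\ell u}$ at $j$. At a coordinate $i\notin H$, only the column owned by $i$ can contribute. ∎

By linearity, the $n$ responses for a stripe form a codeword whose value at the owner of $u$ is $(A^Tx)_u$. Any $k$ coordinates determine this codeword. Hence Algorithm 1 tolerates any $s$ stragglers, for every matrix and every labelling.

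### B. Computational Complexity for an Edge Device

Put $\gamma=g/(an)=(1+s/a)/n$ and $R=r'/h$. Let $\alpha_\ell$ be the number of nonzero entries in row $\ell$ of $A$.

**Lemma 3.** There are random variables $\varepsilon_\ell\ge0$, with $\mathbb E\varepsilon_\ell\le R+n\sqrt{R\alpha_\ell}$, such that every device serves at most $\gamma\alpha_\ell+\varepsilon_\ell$ of the bundles used in row $\ell$.

*Proof.* Call a pair consisting of a cell and one of its owners a *class*. There are $R$ classes, each with $h$ columns. The number $Z$ of nonzero entries of row $\ell$ in a class is hypergeometric, with mean $\alpha_\ell/R$ and variance at most $\alpha_\ell/R$. Therefore $\mathbb E|Z-\alpha_\ell/R|\le\sqrt{\alpha_\ell/R}$.

The number of bundles used in one cell is at most
$$1+\frac ga\Big(\frac{\alpha_\ell}R+\sum|Z-\alpha_\ell/R|\Big),$$
where the sum is over the classes of that cell. There are $R/g$ cells, and each device belongs to a fraction $g/n$ of them, that is, to $R/n$ cells. The assertion follows with $\varepsilon_\ell=R+n\sum|Z-\alpha_\ell/R|$, where the sum is now over all classes. ∎

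**Theorem 2.** Fix $n$, $s$ and $1\le a\le n-s$. Algorithm 1 always recovers $A^Tx$ from any $n-s$ devices. Let $A$ range over any sequence of matrices whose density $\mu=\operatorname{nnz}(A)/(tr)$ satisfies $\mu r\to\infty$. For a suitable $h$, with probability $1-o(1)$ over the labelling, the following hold for every device.

(i) It stores at most $(1+s/a+o(1))\operatorname{nnz}(A)/n$ encoded values, and performs one multiplication for each.

(ii) It returns $(1+o(1))\,r/(n-s-a+1)$ values.

(iii) If also $\mu^at\to\infty$, it performs at most $(1+s/a+o(1))\operatorname{nnz}(A)/n$ additions.

*Proof.* Let $\bar\alpha=\mu r$ be the average row weight. Choose $h=\lceil\Lambda/\mu\rceil$, where $\Lambda\to\infty$ and $\Lambda=o(\bar\alpha)$. Then $h=o(r)$, so $r'=(1+o(1))r$, and (3) gives (ii).

Moreover $R=O(\bar\alpha/\Lambda)$. By Lemma 3 and $\sqrt{\alpha_\ell\bar\alpha}\le\alpha_\ell+\bar\alpha$, uniformly in $\ell$,
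$$\mathbb E\varepsilon_\ell=O(\Lambda^{-1/2})\,(\alpha_\ell+\bar\alpha).\tag{4}$$
Thus $\mathbb E\sum_\ell\varepsilon_\ell=o(\operatorname{nnz}(A))$, and Markov's inequality gives (i).

For (iii), let $\Lambda$ grow slowly enough that $\Lambda^a=o(\mu^at)$ as well. Computing $\hat A_i^Tx$ takes at most one addition per stored value. A cell contains at most $2^gh^a$ bundles, so $M_i$ has $O(rh^{a-1})$ rows. The number of additions needed to apply it is
$$O(rh^{a-1})=O\Big(\frac{\Lambda^{a-1}}{\mu^at}\Big)\operatorname{nnz}(A)=o(\operatorname{nnz}(A)).\qquad∎$$

**Remark 2.** Without the condition in (iii), a device can add each product directly to its stripes, using at most $a$ additions per stored value. Under that condition, $\hat A_i$ has $o(\operatorname{nnz}(A))$ columns, so its indices have the usual logarithmic length. With precomputed interpolation coefficients, the server spends $O(as)$ arithmetic operations per used bundle, or $O(s\operatorname{nnz}(A))$ in all. Decoding costs $O(sk)$ operations per stripe.

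### C. Optimality

**Corollary 1.** For linear schemes in the sparse limit, the following hold.

(i) The pairs $\big(1+\frac sa,\frac n{n-s-a+1}\big)$ for $a=1,\dots,n-s$, and their convex combinations, are achievable.

(ii) For $s=1$, the pair $(\lambda,\delta)$ is achievable if and only if $\lambda\ge n/(n-1)$ and $\delta\ge\Psi_n(\lambda)$.

(iii) Let $\theta=s/n\le1/4$, and let $\epsilon^*$ be the infimum of all $\epsilon$ for which $(1+\epsilon,1+\epsilon)$ is achievable. Then
$$\sqrt{\frac\theta{1+\theta}}\ \le\ \epsilon^*\ \le\ \frac{\sqrt\theta+\theta}{1-\sqrt\theta-\theta}.$$
Thus $\epsilon^*=\sqrt{s/n}+O(s/n)$, with an absolute implied constant.

*Proof.* (i) Let $\mu\to0$ and $\mu r\to\infty$, and choose $h$ as above. Run Algorithm 1 with the positions of $P$ treated as the nonzero positions. Then $\rho_i(P)$ is at most the number of values stored by device $i$. Averaging Lemma 3 over both the pattern and the labelling gives $\mathbb E\varepsilon_\ell\le R+n\sqrt{R\mu r}=o(\mu r)$. Hence some fixed labelling has load factor at most $1+s/a+o(1)$. Its decoders do not depend on the input. Convex combinations are obtained by dividing the columns among several schemes.

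(ii) For $s=1$, the pairs in (i) are the points defining $\Psi_n$. Theorem 1 gives the converse.

(iii) Inequality (1) gives $\epsilon^2\ge1/\lceil n/s\rceil\ge\theta/(1+\theta)$. For the upper bound, take $a=\lceil\sqrt{sn}\rceil$, which is at most $n-s$. Then $s/a\le\sqrt\theta$ and $(s+a-1)/n\le\theta+\sqrt\theta$. ∎

**Remark 3.** At $a=1$ we recover the point $(s+1,n/k)$ of [1], [5]. At $a=k$ the load is $n/k$, so there is asymptotically no fill-in. For general $a$,
$$(\lambda-1)\Big(1-\frac1\delta\Big)=\frac sn\Big(1+\frac{s-1}a\Big).$$
When $s$ divides $n$, this exceeds the bound (1) by the factor $1+(s-1)/a$. We do not close this gap for $s\ge2$.

## V. Proposed Matrix-matrix Multiplication Approach

Let $\mathcal C_A$ and $\mathcal C_B$ be MDS codes with parameters $[n_A,k_A]$ and $[n_B,k_B]$. Put $s_A=n_A-k_A$ and $s_B=n_B-k_B$, and choose $1\le a_A\le k_A$ and $1\le a_B\le k_B$. We index the devices by pairs $(i,j)$ in one of two ways.

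- In the *grid layout*, $n=n_An_B$ and every pair is a device, as in product codes [18].
- In the *diagonal layout*, $n_A=n_B=n\ge k_Ak_B$ and the devices are the pairs $(i,i)$, as in polynomial codes [3]. Fix distinct positive numbers $z_1,\dots,z_n$. The code $\mathcal C_A$ evaluates polynomials of degree less than $k_A$ at the $z_i$. The code $\mathcal C_B$ evaluates polynomials of degree less than $k_B$ at the $z_i^{k_A}$.

**Algorithm 2: Pattern-aware matrix-matrix multiplication.**

1. Apply the encoder of Algorithm 1 to $A$ with $(\mathcal C_A,a_A)$, obtaining $\hat A_i$ and $M_i$.
2. With an independent labelling, apply it to $B$ with $(\mathcal C_B,a_B)$, obtaining $\hat B_j$ and $M'_j$.
3. Device $(i,j)$ computes the sparse product $\hat A_i^T\hat B_j$ and returns $M_i^T(\hat A_i^T\hat B_j)M'_j$.
4. For each pair of stripes, the server decodes the tensor code $\mathcal C_A\otimes\mathcal C_B$ and reads the entries of $A^TB$ at the pairs of owners.

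Let $\alpha_\ell,\beta_\ell$ be the row weights of $A,B$, and let $\mu_A,\mu_B$ be their densities. The ordinary sparse product takes $F=\sum_\ell\alpha_\ell\beta_\ell$ multiplications. Put
$$\gamma_A=\frac{1+s_A/a_A}{n_A},\qquad\gamma_B=\frac{1+s_B/a_B}{n_B},\qquad F_0=\mu_A\mu_Btrw.$$

**Theorem 3.** Algorithm 2 tolerates any $(s_A+1)(s_B+1)-1$ stragglers in the grid layout, and any $n-k_Ak_B$ stragglers in the diagonal layout. Fix the codes and $a_A,a_B$, and suppose that
$$\mu_Ar\to\infty,\qquad\mu_Bw\to\infty,\qquad F=\Omega(F_0).$$
For suitable window sizes, with probability $1-o(1)$, the following hold for every device.

(i) It receives at most $(\gamma_A+o(1))\operatorname{nnz}(A)+(\gamma_B+o(1))\operatorname{nnz}(B)$ encoded values.

(ii) It performs at most $(\gamma_A\gamma_B+o(1))F$ multiplications. The same bound holds for its additions if also $\mu_A^{a_A}\mu_B^{a_B}t\to\infty$.

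(iii) It returns $(1+o(1))\,rw/\big((k_A-a_A+1)(k_B-a_B+1)\big)$ values.

The condition $F=\Omega(F_0)$ holds when $A=B$, when either matrix has equal row weights, and with high probability for independent random patterns.

*Proof.* Write $\tilde B_j=\hat B_jM'_j$. Fix a stripe $\sigma$ of $A$ and a stripe $\sigma'$ of $B$, and consider the array
$$Q_{ij}=\sum_\ell\tilde A_i[\ell,\sigma]\,\tilde B_j[\ell,\sigma'].$$
Device $(i,j)$ returns $Q_{ij}$ as one of its entries. By Lemma 2, $Q\in\mathcal C_A\otimes\mathcal C_B$. The same lemma gives $Q_{ij}=(A^TB)_{uu'}$ whenever $u\in\sigma$ has owner $i$ and $u'\in\sigma'$ has owner $j$. It thus suffices to recover $Q$.

A nonzero word of the tensor code has a column with at least $s_A+1$ nonzero entries. Each corresponding row has at least $s_B+1$ nonzero entries. This proves the assertion for the grid layout.

In the diagonal layout, $Q_{ij}=f(z_i,z_j^{k_A})$ for a bivariate polynomial $f$ whose degrees are less than $k_A$ and $k_B$. The polynomial $f(z,z^{k_A})$ has degree less than $k_Ak_B$ and the same coefficients as $f$. Hence any $k_Ak_B$ diagonal entries determine $Q$.

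Choose window sizes $h_A=\lceil\Lambda/\mu_A\rceil$ and $h_B=\lceil\Lambda/\mu_B\rceil$, with $\Lambda\to\infty$ sufficiently slowly. Parts (i) and (iii) follow as in Theorem 2. Let $\varepsilon_\ell,\varepsilon'_\ell$ be the variables of Lemma 3 for $A,B$. Every device performs at most
$$\sum_\ell(\gamma_A\alpha_\ell+\varepsilon_\ell)(\gamma_B\beta_\ell+\varepsilon'_\ell)$$
multiplications. Put $\bar\alpha=\mu_Ar$ and $\bar\beta=\mu_Bw$. By (4) and independence, the nonnegative excess of this sum over $\gamma_A\gamma_BF$ has expectation
$$O(\Lambda^{-1/2})\sum_\ell(\alpha_\ell+\bar\alpha)(\beta_\ell+\bar\beta)=O(\Lambda^{-1/2})(F+3F_0)=o(F).$$
Markov's inequality gives the bound on multiplications.

The sparse product takes at most one addition per multiplication. It has $O(rh_A^{a_A-1}\cdot wh_B^{a_B-1})$ entries, and each is added to at most $a_Aa_B$ outputs. The number of these further additions is
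$$O\Big(\frac{\Lambda^{a_A+a_B-2}}{\mu_A^{a_A}\mu_B^{a_B}t}\Big)F_0.$$
Under the extra hypothesis in (ii), this is $o(F)$ when $\Lambda$ grows slowly enough. ∎

**Corollary 2.** Assume the hypotheses of Theorem 3, including the one on $t$, for the parameters chosen below.

(i) Let $n=N^2$ and $1\le s\le n/16$. Use the grid layout with $n_A=n_B=N$, $s_A=s_B=\lfloor\sqrt s\rfloor$ and $a_A=a_B=\lceil\sqrt{s_AN}\rceil$. The scheme tolerates any $s$ stragglers. Its upload, arithmetic and download per device are at most $1+O((s/n)^{1/4})+o(1)$ times the balanced uncoded costs. These costs are $(\operatorname{nnz}(A)+\operatorname{nnz}(B))/N$ values, $F/n$ multiplications and additions each, and $rw/n$ values. The implied constant is absolute.

(ii) The diagonal layout with $a_A=k_A$ and $a_B=k_B$ has recovery threshold $k_Ak_B$. Up to factors $1+o(1)$, each device receives at most $\operatorname{nnz}(A)/k_A+\operatorname{nnz}(B)/k_B$ values, performs at most $F/(k_Ak_B)$ multiplications and additions each, and returns $rw$ values.

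*Proof.* (i) Put $\theta=s/n$. We have $(s_A+1)^2>s$ and $s_A/N\le\sqrt\theta\le1/4$. The calculation in Corollary 1(iii) gives $a_A\le k_A$ and
$$N\gamma_A\le1+\theta^{1/4},\qquad\frac{k_A-a_A+1}N\ge1-\theta^{1/4}-\theta^{1/2}\ge\frac14.$$
The same holds for $B$. Now apply Theorem 3.

(ii) Here $\gamma_A=1/k_A$, $\gamma_B=1/k_B$ and $k_A-a_A+1=k_B-a_B+1=1$. ∎

In the units of [1], part (ii) has effective weight $1+o(1)$ for any number of stragglers. The price is a download $k_Ak_B$ times as large.

## VI. Numerical Comparison

Table I evaluates Corollary 1(i) and Theorem 1 in the sparse limit. The rows with $a=1$ correspond to the weight bound. The system with $n=42$ and $s=6$ has the size of the cluster used in [1].

**Table I.** Limiting load and download factors for matrix-vector multiplication.

| $n$ | $s$ | $a$ | Load $\lambda$ | Download $\delta$ | Lower bound on $\delta$ at this load |
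|---|---|---|---|---|---|
| 42 | 6 | 1 | 7 | 1.167 | 1.167 |
| 42 | 6 | 2 | 4 | 1.200 | 1.167 |
| 42 | 6 | 6 | 2 | 1.355 | 1.167 |
| 42 | 6 | 12 | 1.5 | 1.680 | 1.400 |
| 100 | 1 | 1 | 2 | 1.010 | 1.010 |
| 100 | 1 | 10 | 1.1 | 1.111 | 1.111 |
| 1000 | 10 | 1 | 11 | 1.010 | 1.010 |
| 1000 | 10 | 100 | 1.1 | 1.122 | 1.111 |

These are values of the formulas, and we report no timing experiments. Our estimates approach them only when the average row weight is large compared with $g\binom ng$. For the additions, $t$ must also be large compared with $\mu^{-a}$. These sizes are impractical for most rows of the table, so the results describe fundamental limits and do not imply a speedup at the matrix sizes tested in [1].

## VII. Conclusion

For large sparse matrices, the factor $s+1$ in the weight bound can be avoided by encoding according to the sparsity pattern. For linear matrix-vector schemes in the sparse limit, it is replaced by a tradeoff between load and download. We determined this tradeoff for one straggler, and showed for $s\le n/4$ that the least common overhead is $\sqrt{s/n}+O(s/n)$.

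The exact tradeoff for $s\ge2$ remains open, as does the best exponent for matrix-matrix products. For applications, the main questions are whether the $\binom ng$ subsets can be replaced by a much smaller family, and whether the additions can be kept low without the condition $\mu^at\to\infty$. We have also not analyzed numerical stability.

## Appendix

### A. Proof of Claim 1

Let $V=\{(\tilde A_1,\dots,\tilde A_q):A\in\mathbb R^P\}$, so that $\operatorname{len}V=\sum_i\rho_i(P)$. The encoded matrices determine $A$. Hence the entries $A_{\ell u}$ with $(\ell,u)\in P$ form a basis of the dual space of $V$.

Let $T_\ell$ extract row $\ell$ from each $\tilde A_i$. This map is local and sends $V$ into $C$, with $\phi(T_\ell V)\subseteq\mathbb R^{S_\ell}$. Suppose the functional $A_{\ell u}$ is not identically zero on a subspace $U\subseteq V$. Then $T_\ell U$ is admissible for $(S_\ell\setminus\{u\},u)$. By Lemma 1(a),
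$$p(S_\ell\setminus\{u\},u)\le\operatorname{sl}(T_\ell U)\le\operatorname{sl}U.$$
Minimize over $U$, sum over $(\ell,u)\in P$, and apply Lemma 1(b). ∎

### B. Proof of Claim 2

Order the indices outside $S$ as $u_1,\dots,u_J$, so that $p_j=p(S,u_j)$ is non-decreasing. Put
$$\Delta_j=\Big\lceil\frac1{p_j-1}\Big\rceil.$$
Since $p_j\ge q/(q-1)$, we have $q-1\ge\Delta_1\ge\dots\ge\Delta_J\ge1$.

Choose $I_j$ admissible for $(S,u_j)$ with slope $p_j$. Let $X_0=0$ and $X_j=X_{j-1}+I_j$. Denote by $d_j$, $e_j$ and $l_j=d_j+e_j$ the changes in dimension, redundancy and length from $X_{j-1}$ to $X_j$.

Coordinate $u_j$ vanishes on $\phi(X_{j-1})$ but not on $\phi(I_j)$, so $d_j\ge1$. Lemma 1(a), applied to the identity map, gives $e_j\le(p_j-1)d_j$. We deduce that
$$d_j\ge1+(\Delta_j-1)e_j.\tag{5}$$
Indeed, if $e_j\le0$, this follows from $d_j\ge1$. If $e_j>0$, then $d_j\ge e_j/(p_j-1)>(\Delta_j-1)e_j$, and both ends of this inequality are integers.

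Inequality (5) says that $\Delta_je_j\le l_j-1$. With $\kappa_j=\Delta_j/(q-\Delta_j)$, it gives
$$\kappa_j(qe_j-l_j)\le\frac{q(l_j-1)-\Delta_jl_j}{q-\Delta_j}=l_j-\frac q{q-\Delta_j}.$$
The numbers $\kappa_j$ are positive and non-increasing. Put $\kappa_{J+1}=0$. Summation by parts and (2) give
$$\sum_j\kappa_j(qe_j-l_j)=\sum_j(\kappa_j-\kappa_{j+1})\big(q\operatorname{red}X_j-\operatorname{len}X_j\big)\ge0.$$
Consequently,
$$\sum_im_i\ge\operatorname{len}X_J=\sum_jl_j\ge\sum_j\frac q{q-\Delta_j}=\sum_j\Psi_q\Big(1+\frac1{\Delta_j}\Big)\ge\sum_j\Psi_q(p_j).$$
The last step uses $1+1/\Delta_j\le p_j$. ∎
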